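# The Exact Power of Convex Meta-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many meta-learning algorithms adapt to a task by solving a convex problem on learned features, and MetaProx also learns the regularizer of that problem. We determine what such base learners can achieve on task distributions with non-atomic inputs. It suffices to add one constraint to MetaProx, namely that its weights be nonnegative. In classification, the resulting base learner can imitate every learning algorithm, and hence approaches the Bayes risk. In $n$-shot regression, it approaches or beats the average of the Bayes risks with $0,1,\dots,n$ shots. This average is the exact worst-case limit: for every learning curve, there are tasks on which no choice of features, convex regularizer and convex regression loss does better. By contrast, one projected gradient step from a learned initialization approaches the $n$-shot Bayes risk in the same model. We also give constructions of polynomial size.

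## 1 Introduction

A meta-learner uses seen tasks to build a base learner, which then solves unseen tasks from a few examples. Two designs are common. In *meta-initialization*, the base learner takes gradient steps from a learned starting point [11, 19]. In *meta-regularization*, it minimizes the training loss plus a learned regularizer [9, 20].

Meta-regularization is most attractive when the inner problem is convex, since its solution can then be computed and differentiated reliably. R2D2 [5] and MetaOptNet [17] obtain a convex problem by adapting only a linear head on deep features. Jiang, Kwok and Zhang [15] pointed out that the regularizer of this head can be learned too, and proposed MetaProx. They also compared the two designs in linear regression, where meta-regularization is more robust to label noise.

This raises a basic question. If both the features and the regularizer are learned, does a convex base learner lose anything against an arbitrary learning algorithm?

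In this paper, we answer the question without assuming any relation between the tasks. Let $\mathcal R_j^*$ be the smallest risk that any algorithm can achieve with $j$ shots. The table shows the best $n$-shot risk that each design can guarantee.

| base learner on frozen features | classification | regression |
|---|---|---|
| one projected gradient step | $\mathcal R_n^*$ | $\mathcal R_n^*$ |
| MetaProx with nonnegative weights | $\mathcal R_n^*$ | $\frac1{n+1}\sum_{j=0}^n\mathcal R_j^*$ |
| any convex regularizer | $\mathcal R_n^*$ | $\frac1{n+1}\sum_{j=0}^n\mathcal R_j^*$ |

Thus convexity costs nothing in classification. In regression, a convex base learner is, in the worst case, exactly as good as an *online* learner that meets the query at a random position among the support examples. On some tasks, meta-initialization has risk close to $0$ while every convex meta-regularization has risk at least about $n/(n+1)$, on a scale from $0$ to $1$.

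**Notations.** We write $[K]=\{1,\dots,K\}$, and $[\cdot]_+$ is the entrywise positive part. The vector $\mathbf e_c$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\mathbb I\{\cdot\}$ is an indicator.

## 2 Related Work

A task $\tau\sim p(\tau)$ is a distribution over examples $(\mathbf x,y)$ with $\mathbf x\in\mathbb R^d$. An episode consists of a support set $S$ of $n\ge1$ examples and a query $(\mathbf x,y)$, drawn independently from the same task. A *learner* $\mathcal A$ is a measurable map from an unordered support set of any size and a query input to a prediction $\mathcal A(S)(\mathbf x)$. The prediction is a real number in regression, and a vector of $N$ logits in $N$-way classification.

Predictions are scored by a function $\mathrm{err}(\hat y,y)\in[0,1]$ that is continuous in $\hat y$. Examples are the truncated squared error $\min(1,(\hat y-y)^2)$, the squared error of the clipped prediction when $y\in[0,1]$, and the softmax probability of the wrong classes. The $j$-shot risk $\mathcal R_j(\mathcal A)$ is the expected score with $j$ support examples. The Bayes risk is $\mathcal R_j^*=\inf_{\mathcal A}\mathcal R_j(\mathcal A)$.

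The closest positive result is due to Finn and Levine [12]. They show that a gradient step on a sufficiently deep network can approximate any learner. Their inner problem is nonconvex and changes the hidden layers. Abbe and Sandon [1] prove a polynomial-time analogue for stochastic gradient descent. For convex base learners, optimality is known in special models such as Gaussian linear regression [16]. Balcan et al. [3] obtain the same regret guarantees for the two designs in online convex learning.

The closest negative results fix the features. Saunshi et al. [21] separate linear models from two-layer linear networks. Celentano and Montanari [7] prove a gap between symmetric convex penalties and the Bayes risk under Gaussian designs, and Tan et al. [23] study rotationally invariant designs. Our lower bound holds for every feature map, and is matched exactly by an upper bound.

Several ingredients of our proofs are borrowed. Memorizing examples on small sets is familiar from interpolating predictors [4]. Averaging a learning curve is the classical online-to-batch conversion [8]. Optimization layers can represent ReLU units [2], separated scales make a symmetric network behave as a feedforward one [25, 26], and linear programs can evaluate circuits [10]. The leave-one-out count in our lower bound follows the analysis of random convex programs [6, 13], and the hard tasks use Shamir's secret sharing [22].

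## 3 Meta-Regularization by Rectified Proximal Regularization

### 3.1 Proposed Base Learners

The task model is $f_{\mathbf w}(\mathbf x)=\boldsymbol\Phi(\mathbf x)\mathbf w=\sum_{j=1}^M w_j\phi_j(\mathbf x)$. In regression, the features $\phi_j$ are real-valued and the training loss is $\ell(\hat y,y)=\frac12(\hat y-y)^2$. In classification, they take values in $\mathbb R^N$ and $\ell$ is the cross-entropy. Let $\mathcal L(S;\mathbf w)=\sum_{i}\ell(f_{\mathbf w}(\mathbf x_i),y_i)$.

The meta-parameters are $\boldsymbol\Phi$ and $\boldsymbol\theta\in\mathbb R^M$, whose entries may have either sign. We study two base learners:

$$\mathbf w^{(\mathrm{gd})}=[\boldsymbol\theta-\nabla\mathcal L(S;\boldsymbol\theta)]_+,\tag{1}$$

$$\mathbf w^{(\mathrm{prox})}=\operatorname*{argmin}_{\mathbf w\ge0}\ \mathcal L(S;\mathbf w)+\tfrac12\|\mathbf w-\boldsymbol\theta\|^2.\tag{2}$$

The step size and the regularization parameter are absorbed into the features. Without nonnegativity, (1) is MAML applied to the head, and (2) is MetaProx with a linear base kernel. In classification, we allow the features to depend on the class, which includes the shared features of [15] as a special case.

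The solution of (2) is the unique $\mathbf w$ satisfying

$$\mathbf w=[\boldsymbol\theta-\nabla\mathcal L(S;\mathbf w)]_+=\Big[\boldsymbol\theta+\sum_i\boldsymbol\Phi(\mathbf x_i)^\top\alpha_i\Big]_+,\qquad \alpha_i=-\nabla_1\ell(f_{\mathbf w}(\mathbf x_i),y_i).\tag{3}$$

Hence (2) still has one dual variable per support example and output. It differs from (1) only in where the gradient is evaluated. In both, $\boldsymbol\theta$ acts as the bias of a ReLU layer. With $\boldsymbol\theta=\mathbf 0$, both regression learners would be positively homogeneous in the labels.

### 3.2 Comparison of the Two Designs

Proofs are deferred to the appendix.

**Assumption 1** (Non-atomic inputs). *For almost every task, the distribution of $\mathbf x$ has no atoms.*

Input distributions may differ between tasks, and the label noise is arbitrary. We call a family of base learners *universal* if, for every $p(\tau)$ satisfying Assumption 1, every $n$, every learner $\mathcal A$ and every $\epsilon>0$, some member has a prediction $\hat y$ with

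$$\Pr\big(\|\hat y-\mathcal A(S)(\mathbf x)\|>\epsilon\big)\le\epsilon .$$

By bounded convergence, the infimum of the risk over a universal family is $\mathcal R_n^*$.

**Theorem 1.** *(i) In classification, both (1) and (2) are universal. (ii) In regression, (1) is universal.*

The proof only needs the inputs of an episode to be distinct almost surely. It therefore also covers episodes with a prescribed number of examples per class.

The remaining case is meta-regularization in regression. The following Theorem shows that it can follow any learning curve on average.

**Theorem 2.** *In regression, under Assumption 1, the base learner (2) satisfies*

$$\inf_{\boldsymbol\Phi,\boldsymbol\theta}\ \mathcal R_n\ \le\ \frac1{n+1}\sum_{j=0}^n\mathcal R_j^*.$$

To prove it, we split the input space into small ordered cells and give each cell its own scale. Information then flows only from earlier cells to later ones. The solution of (2) runs an arbitrary learner on the support examples that precede the query.

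The features in Theorems 1 and 2 take finitely many values. They can be replaced by neural networks, because networks approximate them in probability [14] and the predictions of (1) and (2) are continuous in the feature values.

One might hope that a richer regularizer could use all $n$ examples. To rule this out, we consider a much larger class.

**Definition 1.** *A convex base learner for regression outputs $f_{\mathbf w}$, where $\mathbf w$ minimizes*

$$\sum_i\ell_0(f_{\mathbf w}(\mathbf x_i)-y_i)+R(\mathbf w).$$

*Here $\mathbf w$ ranges over any real vector space, and $f_{\mathbf w}$ is linear in $\mathbf w$. The regularizer $R$ is convex, may take the value $+\infty$, and does not depend on $S$. The loss $\ell_0:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$. For every finite support set, including the empty one, the minimum is finite and attained at a unique point.*

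This includes (2), and MetaProx with any kernel. Some uniqueness condition is necessary, since otherwise any learner could be hidden in the rule for breaking ties.

**Theorem 3.** *Let $\mathrm{err}(\hat y,y)=\min(1,(\hat y-y)^2)$. For every $\epsilon>0$ and every sequence $1\ge\rho_0\ge\dots\ge\rho_n\ge0$, there is a distribution over finitely many noise-free regression tasks, all with inputs uniform on $[0,1)$, such that:*

*(i) $|\mathcal R_j^*-\rho_j|\le\epsilon$ for $j=0,\dots,n$;*

*(ii) every convex base learner has $\mathcal R_n\ge\frac1{n+1}\sum_{j=0}^n\rho_j-\epsilon$;*

*(iii) every learner that is affine in the support labels has $\mathcal R_n\ge\rho_0-\epsilon$.*

By (i) and (ii), Theorem 2 is sharp for every learning curve. Two curves are instructive.

- For $(1,0,\dots,0)$, one example identifies the task. MetaProx with the square loss is affine in the labels, so its risk is nearly $1$ for every kernel. Nonnegative weights reduce it to about $1/(n+1)$.
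- For $(1,\dots,1,0)$, all $n$ examples are needed. Meta-initialization has risk nearly $0$, while the best convex base learner has risk nearly $n/(n+1)$.

The separation persists for the ordinary mean squared error (MSE).

**Corollary 1.** *There is a universal $c>0$ with the following property. For all $n$ and $\epsilon>0$, some task distribution with uniform inputs and labels in $[0,1]$ has $n$-shot Bayes MSE at most $\epsilon$, while every convex base learner has MSE at least $c$, even after clipping.*

Theorem 1(ii) shows that a convex inner loss alone does not cause the gap. The next Proposition shows that exact minimization alone does not cause it either.

**Proposition 1.** *In regression, least squares with learned features and a learned nonconvex regularizer is universal.*

### 3.3 Complexity Analysis

The constructions above may use exponentially many features. Polynomial size is enough if the learner being imitated is efficient, and the regularizer may use a learned metric and linear constraints.

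A *circuit learner of size $T$* has inputs in $\{0,1\}^p$ and predicts $\mathcal A(S)(\mathbf x)=\boldsymbol\Psi(\mathbf x)\mathbf v(S)$ for $|S|\le n$. Here $\boldsymbol\Psi(\mathbf x)\in[-1,1]^{N\times k}$ and $\mathbf v(S)\in[-1,1]^k$ are computed by Boolean circuits, with $N=1$ in regression. Their entries and the regression labels are multiples of $2^{-T}$ in $[-1,1]$. The numbers $n,N,p,k$ and the circuit sizes are at most $T$. Some restriction of this kind is unavoidable, since a base learner with $M$ features outputs functions in an $M$-dimensional space.

**Theorem 4.** *Given a circuit learner of size $T$ and $\epsilon\in(0,1)$, one can sample in time $\mathrm{poly}(T,1/\epsilon)$ a hash function $h$, a feature circuit $\boldsymbol\Phi$, a polyhedron $\mathcal W$, a center $\boldsymbol\theta$ and a matrix $\mathbf H\succ0$ with the following property.*

*Fix any episode with distinct inputs. With probability at least $1-\epsilon$, its $n+1$ hash values are distinct, and conditionally on this their order is uniform. On this event, the solution of*

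$$\min_{\mathbf w\in\mathcal W}\ \mathcal L(S;\mathbf w)+\tfrac12(\mathbf w-\boldsymbol\theta)^\top\mathbf H(\mathbf w-\boldsymbol\theta)$$

*predicts exactly $\mathcal A(S)(\mathbf x)$ in classification. In regression, it predicts $\mathcal A(S')(\mathbf x)$ to within $\epsilon$, where $S'$ consists of the support examples whose hash value is below $h(\mathbf x)$.*

In particular, every polynomial-time algorithm for learning linear classifiers can be written as convexly regularized logistic regression on polynomially many fixed features.

## 4 Conclusion

We determined the worst-case power of convex meta-regularization. It is universal in classification, and in regression it achieves exactly the average of the Bayes learning curve. MetaProx with nonnegative weights reaches both limits, and meta-initialization in the same model is strictly stronger in regression.

These results concern what the meta-parameters can represent. The constructions are badly conditioned, and we do not prove that gradient-based meta-training finds them. Theorem 3 is a worst-case statement, and particular task distributions, such as Gaussian linear ones, allow convex base learners to do better.

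## A Proofs

### A.1 Discretization

A map $h$ from inputs to $[B]$ partitions them into *cells*. A cell is *occupied* if it contains a support input.

**Lemma 1.** *Under Assumption 1, for every learner $\mathcal A$ and $\epsilon>0$, there are a finite partition and a learner $\bar{\mathcal A}$ that is bounded, continuous in the labels, and depends on inputs only through their cells, such that the following holds with probability at least $1-\epsilon$. The $n+1$ inputs lie in distinct cells, and $\|\bar{\mathcal A}(S')(\mathbf x)-\mathcal A(S')(\mathbf x)\|\le\epsilon$ for all $S'\subseteq S$.*

*Proof.* For $j\le n$, let $\mu_j$ be the sum, over ordered $j$-tuples of distinct support indices, of the joint law of those examples and the query input. This finite measure is invariant under permuting the examples. By Lusin's theorem, $\mathcal A$ agrees with a bounded continuous function outside a set of arbitrarily small $\mu_j$-measure. Averaging that function over permutations preserves this property and makes it symmetric.

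Now partition $[-l,l)^d$ into cubes of side $1/l$, add one outer cell, and replace each input by a fixed point of its cell. As $l\to\infty$, the values of the continuous functions converge pointwise. Almost surely, the inputs are distinct, and so they eventually lie in distinct cells. ∎

### A.2 Proof of Theorem 1

By Lemma 1, it suffices to imitate $\bar{\mathcal A}$ when all inputs lie in distinct cells.

For (1), we may prescribe the initial predictor to be any constant $\mathbf c$. Given bounded features and $\boldsymbol\theta$, append the feature $\delta(\boldsymbol\Phi(\cdot)\boldsymbol\theta-\mathbf c)$ with initial weight $-1/\delta$. The initial predictor becomes $\mathbf c$. If the labels are bounded and $\delta$ is small, the new weight is zero after the step, so it does not affect the final prediction.

**(i) Classification.** Let $G$ bound the logits of $\bar{\mathcal A}$, and put $A=2G+1$. For every set $D$ of $n$ distinct cells with labels, define

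$$\varphi_D(b)=\begin{cases}A\,\mathbf e_y&\text{if }(b,y)\in D,\\ \bar{\mathcal A}(D)(b)&\text{if cell }b\text{ does not appear in }D.\end{cases}$$

Identify $S$ with its labeled cells $(b_i,y_i)$, and let

$$\Sigma(D)=\sum_{i=1}^n\langle\varphi_D(b_i),\,N\mathbf e_{y_i}-\mathbf 1\rangle .$$

The $i$th term is $(N-1)A$ if $(b_i,y_i)\in D$, and is at most $2(N-1)G$ otherwise. Hence $\Sigma(S)=n(N-1)A$, and $\Sigma(D)\le\Sigma(S)-1$ for $D\ne S$.

For $\kappa>0$, take the features $\varphi_D/\sqrt\kappa$ and set $\theta_D=\sqrt\kappa\,(1-n(N-1)A)$. If $\alpha_i=\kappa(N\mathbf e_{y_i}-\mathbf 1)$ for all $i$, the right-hand side of (3) has entries

$$[\theta_D+\sqrt\kappa\,\Sigma(D)]_+=\sqrt\kappa\ \mathbb I\{D=S\}.$$

The corresponding predictor is $\varphi_S$, which equals $\bar{\mathcal A}(S)$ on unoccupied cells.

For (2), take $\kappa=1/(e^A+N-1)$. At the predictor $\varphi_S$, we have $\alpha_i=\mathbf e_{y_i}-\mathrm{softmax}(A\mathbf e_{y_i})=\kappa(N\mathbf e_{y_i}-\mathbf 1)$, so (3) holds. For (1), prescribe the initial predictor $\mathbf 0$. The negative loss gradients there have the required form with $\kappa=1/N$.

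**(ii) Regression.** Choose $Y$ such that all support labels lie in $[-Y,Y]$ with probability at least $1-\epsilon$. Fix a set $X$ of $n$ occupied cells and a query cell $b\notin X$. The prediction of $\bar{\mathcal A}$ is then a continuous function of $\mathbf y\in[-Y,Y]^X$.

Constants and the functions $e^{\langle\mathbf a,\mathbf y\rangle}$ with $\mathbf a\in[1,\infty)^X$ span an algebra that separates points. By the Stone–Weierstrass theorem and piecewise linear approximation in one variable, the prediction is uniformly within $\epsilon$ of a finite sum

$$\sum_j\psi_j[\beta_j+\langle\mathbf a_j,\mathbf y\rangle]_+,\qquad \mathbf a_j\in[1,\infty)^X.\tag{4}$$

Pool these units over all pairs $(X,b)$, and let $(X_j,b_j)$ be the pair of unit $j$. Choose $A\ge1+\max_j(|\beta_j|+Y\|\mathbf a_j\|_1)$, and then $t>0$ with $t^2(A+Y)\max_j|\psi_j|\le1$.

Let $\phi_j$ equal $a_{jb}/t$ on each cell $b\in X_j$, equal $t\psi_j$ on cell $b_j$, and vanish elsewhere. Set $\theta_j=(\beta_j-A\|\mathbf a_j\|_1)/t$, and prescribe the initial predictor $-A$. If $X$ is the set of occupied cells, (1) gives

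$$t\,w_j=\Big[\beta_j+\sum_{b\in X_j\cap X}a_{jb}y_b-A\sum_{b\in X_j\setminus X}a_{jb}+t^2\psi_j(A+y_{b_j})\,\mathbb I\{b_j\in X\}\Big]_+ .$$

If $X_j\ne X$, then $X_j\setminus X$ is nonempty, and $w_j=0$ by the choice of $A$ and $t$. If $X_j=X$, then $tw_j=[\beta_j+\langle\mathbf a_j,\mathbf y\rangle]_+$. The prediction in each unoccupied cell is therefore exactly (4). ∎

### A.3 Proof of Theorem 2

Fix a cell map $h$ with values in $[B]$. A *triangular network* has units $j\in[J]$, each with a level $b_j\in[B]$, a bias $\beta_j$, and real functions $a_j,\psi_j$ of the input. The function $a_j$ vanishes outside $\{h<b_j\}$, and $\psi_j$ vanishes outside $\{h=b_j\}$. All biases and functions are bounded by some $G\ge1$.

For a support set with at most one example per cell, define

$$g(\mathbf x;\mathbf r)=\sum_j\psi_j(\mathbf x)\Big[\beta_j+\sum_ia_j(\mathbf x_i)r_i\Big]_+,\qquad r_i=y_i-g(\mathbf x_i;\mathbf r).\tag{5}$$

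Since $g(\mathbf x;\cdot)$ only involves examples in cells before $h(\mathbf x)$, this determines the residuals $\mathbf r$ recursively.

**Lemma 2.** *For every triangular network and $\delta\in(0,1]$, there are $J+2B$ features and a center such that, for every such support set, the predictor $f$ of (2) satisfies*

$$|f(\mathbf x)-g(\mathbf x;\mathbf r)|\le\delta\,(1+\max_i|y_i|)$$

*at every $\mathbf x$ in an unoccupied cell.*

*Proof.* Put $\Lambda=4JBG^2$, and choose $t>0$ with $t^2\le\delta/(6\Lambda^{2B+1})$. For each cell $b$, take the two features $\pm t^{-2b}\,\mathbb I\{h(\mathbf x)=b\}$ with center $0$. For each unit, take

$$\phi_j(\mathbf x)=t^{1-2b_j}\psi_j(\mathbf x)+t^{2b_j-1-4h(\mathbf x)}a_j(\mathbf x),\qquad\theta_j=t^{2b_j-1}\beta_j .$$

Let $\alpha_i=y_i-f(\mathbf x_i)$, $\tilde r_i=t^{-4h(\mathbf x_i)}\alpha_i$ and $U=1+\|\tilde{\mathbf r}\|_\infty$. By (3), $w_j=t^{2b_j-1}\sigma_j$, where

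$$\sigma_j=\Big[\beta_j+\sum_i\big(a_j(\mathbf x_i)+t^2\psi_j(\mathbf x_i)\big)\tilde r_i\Big]_+\le2BGU .$$

Using $[u]_+-[-u]_+=u$ for the cell features, we obtain

$$f(\mathbf x)=\sum_i\tilde r_i\,\mathbb I\{h(\mathbf x_i)=h(\mathbf x)\}+\sum_j\big(\psi_j(\mathbf x)+t^{4(b_j-h(\mathbf x))-2}a_j(\mathbf x)\big)\sigma_j .$$

The exponent of $t$ is at least $2$ wherever $a_j(\mathbf x)\neq0$. Hence the second sum differs from $g(\mathbf x;\tilde{\mathbf r})$ by at most $3JBG^2t^2U$. Since also $|\alpha_i|\le t^4U$, evaluating at $\mathbf x_i$ gives

$$|\tilde r_i-y_i+g(\mathbf x_i;\tilde{\mathbf r})|\le\Lambda t^2U.\tag{6}$$

The function $g(\mathbf x;\cdot)$ is $(\Lambda/4)$-Lipschitz in the sup norm, and $|g(\mathbf x;\mathbf 0)|\le\Lambda/4$. Let $d_b$ be the largest $|\tilde r_i-r_i|$ in the first $b$ cells, with $d_0=0$. By (5) and (6), $d_b\le\Lambda d_{b-1}+\Lambda t^2U$. Therefore

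$$d_B\le2\Lambda^Bt^2U\le U/2.$$

Put $Y=1+\max_i|y_i|$. Induction over the cells in (5) gives $1+\|\mathbf r\|_\infty\le\Lambda^BY$, and so $U\le2\Lambda^BY$. In an unoccupied cell, it follows that

$$|f(\mathbf x)-g(\mathbf x;\mathbf r)|\le\Lambda t^2U+\Lambda d_B\le6\Lambda^{2B+1}t^2Y\le\delta Y.\qquad∎$$

*Proof of Theorem 2.* Fix a learner $\mathcal A$ and $\epsilon>0$, and apply Lemma 1. Let $\Omega$ be the event that the $n+1$ inputs lie in distinct cells.

**Step 1: ordering the cells.** Number the cells uniformly at random. Let $S_{<b}$ denote the support examples in cells before $b$. For each episode in $\Omega$, the induced order of the $n+1$ inputs is uniform. Thus the set of support indices preceding the query has a law that does not depend on the episode, and its size is uniform on $\{0,\dots,n\}$. Some fixed numbering therefore satisfies

$$\mathbb E\big[\mathrm{err}(\mathcal A(S_{<h(\mathbf x)})(\mathbf x),y)\,\mathbb I_\Omega\big]\le\frac1{n+1}\sum_{j=0}^n\mathcal R_j(\mathcal A).\tag{7}$$

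**Step 2: building a triangular network.** We work on $\Omega$ and construct one-hidden-layer ReLU networks $g_1,\dots,g_B$ in turn. Set $r_b=y_b-g_b(r_1,\dots,r_{b-1})$ if cell $b$ is occupied with label $y_b$, and $r_b=0$ otherwise. We maintain the property that $r_b\ne0$ almost surely whenever $b$ is occupied.

Suppose $g_1,\dots,g_{b-1}$ have been chosen. The nonzero residuals reveal the earlier occupied cells, and their labels are $r_{b'}+g_{b'}(r_1,\dots,r_{b'-1})$. Hence $\bar{\mathcal A}(S_{<b})(b)$ is almost surely a bounded Borel function of $(r_1,\dots,r_{b-1})$.

One-hidden-layer networks with a bounded nonconstant activation are dense in $L^1(\mu)$ for every finite measure $\mu$ [14, Theorem 1]. Applying this to the activation $[u]_+-[u-1]_+$, we find $g_b$ within $\epsilon/2$ of that function, except with probability $\epsilon/B$. Now add to $g_b$ a constant of size at most $\epsilon/2$. A real random variable has only countably many atoms, so the constant can be chosen to preserve the required property of $r_b$.

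The units of $g_b$, placed at level $b$, form a triangular network with residuals $r_b$.

**Step 3: conclusion.** Apply Lemma 2 with $\delta$ so small that $\delta(1+\max_i|y_i|)\le\epsilon$ with probability at least $1-\epsilon$. With probability at least $1-3\epsilon$, the event $\Omega$ holds and the prediction of (2) is within $3\epsilon$ of $\mathcal A(S_{<h(\mathbf x)})(\mathbf x)$. Its risk thus exceeds the right-hand side of (7) by at most

$$3\epsilon+\mathbb E\max_{S'\subseteq S}\ \sup_{|u|\le3\epsilon}\big|\mathrm{err}(\mathcal A(S')(\mathbf x)+u,y)-\mathrm{err}(\mathcal A(S')(\mathbf x),y)\big| .$$

This tends to $0$ with $\epsilon$, by dominated convergence. Finally, $\mathcal A$ can be chosen nearly optimal for every support size at once. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

The main step shows that few cubes of a fine grid contain minimizers in every coordinate direction. The bound must be uniform over convex functions, however badly conditioned they are.

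For $\mathbf g\in[K]^q$, let $Q_{\mathbf g}=4\mathbf g+[-2,2]^q$. Given $F:\mathbb R^q\to\mathbb R$, call $\mathbf g$ *critical* if, for each $i\in[q]$, some point of $Q_{\mathbf g}$ minimizes $F$ on the line through that point parallel to $\mathbf e_i$.

**Lemma 3.** *Let $F$ be convex with a unique minimizer. For every integer $L\ge1$, the fraction of critical points in $[K]^q$ is at most $L^{-1/q}+2^{q+1}qL/K$.*

*Proof.* Write $I_{\mathbf g}=F(Q_{\mathbf g})$, which is a compact interval.

*Each $s\in\mathbb R$ lies in at most $2^{q+1}qK^{q-1}$ of these intervals.* Suppose $F(\mathbf z)=s$ with $\mathbf z\in Q_{\mathbf g}$. There is $\mathbf u\ne\mathbf 0$ such that $F>s$ on the half-space $\{\langle\mathbf u,\cdot-\mathbf z\rangle>0\}$. Indeed, take a subgradient if $\mathbf z$ is not the minimizer, and any nonzero vector otherwise.

Assign to $\mathbf g$ a vector $\boldsymbol\sigma\in\{\pm1\}^q$ with $\sigma_iu_i=|u_i|$. For $l\ge2$, every $\mathbf z'\in Q_{\mathbf g+l\boldsymbol\sigma}$ satisfies $\langle\mathbf u,\mathbf z'-\mathbf z\rangle\ge(4l-4)\|\mathbf u\|_1>0$, so $s\notin I_{\mathbf g+l\boldsymbol\sigma}$. Each grid line of direction $\boldsymbol\sigma$ therefore contains at most two points assigned $\boldsymbol\sigma$. There are at most $qK^{q-1}$ such lines for each of the $2^q$ directions, which proves the claim.

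*Critical points on the same axis-parallel line have intersecting intervals.* For such a grid line $\Gamma$, let $c(\Gamma)=\min_{\mathbf g'\in\Gamma}\max I_{\mathbf g'}$. Suppose $\mathbf g\in\Gamma$ is critical, and let $\mathbf z\in Q_{\mathbf g}$ minimize $F$ in the direction of $\Gamma$. The real line through $\mathbf z$ in that direction meets every $Q_{\mathbf g'}$ with $\mathbf g'\in\Gamma$. Hence $F(\mathbf z)\le c(\Gamma)\le\max I_{\mathbf g}$, and

$$c(\Gamma)\in I_{\mathbf g}.\tag{8}$$

*Counting.* Using quantiles, choose at most $L$ thresholds such that each open interval into which they cut $\mathbb R$ contains at most $K^q/L$ of the numbers $\min I_{\mathbf g}$, counted with multiplicity. Discard every $\mathbf g$ for which $I_{\mathbf g}$ contains a threshold. By the first claim, this discards a fraction at most $2^{q+1}qL/K$.

Group the remaining critical points into sets $C_1,C_2,\dots$, according to the open interval that contains $I_{\mathbf g}$. Then $|C_l|\le K^q/L$. Let $\pi_iC_l$ be the set of grid lines of direction $\mathbf e_i$ that meet $C_l$. By (8), these sets are disjoint for different $l$, so $\sum_l|\pi_iC_l|\le K^{q-1}$.

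The Loomis–Whitney inequality [18] states that $|C|^{q-1}\le\prod_i|\pi_iC|$ for every nonempty finite $C\subset\mathbb Z^q$. Together with the AM–GM inequality, it gives

$$|C_l|=|C_l|^{1/q}\,|C_l|^{(q-1)/q}\le KL^{-1/q}\cdot\frac1q\sum_{i=1}^q|\pi_iC_l| .$$

Summing over $l$ yields $\sum_l|C_l|\le K^qL^{-1/q}$. ∎

Take $L=\lceil\sqrt K\rceil$, and let $\eta_K$ be the largest resulting bound over $q\le n+1$. Then $\eta_K\to0$ as $K\to\infty$.

**The tasks.** Split $[0,1)$ into $B$ equal cells. Let $K\ge2$, and fix a prime $P>K^B$. A task is generated as follows.

1. Draw $m\in\{0,\dots,n+1\}$ with $\Pr(m>j)=\rho_j$ for $j\le n$. Thus $\mathbb Em=\sum_{j=0}^n\rho_j$. If $m=0$, all labels are zero.
2. Otherwise, draw $\mathbf g$ uniformly from $[K]^B$. Draw a polynomial $\zeta$ of degree at most $m-1$ over $\mathbb F_P$. Its constant term encodes $\mathbf g$ injectively, and its other coefficients are independent and uniform.
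3. Identifying $\mathbb F_P$ with $\{0,\dots,P-1\}$, give every input in cell $b$ the label

$$4g_b+\frac{mP+\zeta(b)}{(n+2)P}\in[4g_b,\,4g_b+1).$$

A label reveals $g_b$, $m$ and $\zeta(b)$. Any $m$ of the values $\zeta(1),\dots,\zeta(B)$ determine the task, while any $m-1$ of them are jointly independent of $\mathbf g$ [22]. Consequently:

(∗) Given $m\ge1$ and the labels of at most $m-1$ cells, the entries of $\mathbf g$ in all other cells are independent and uniform.

The inputs of an episode lie in distinct cells except with probability at most $(n+1)^2/B$. Below, we condition on $m$ and on inputs in distinct cells. A prediction *succeeds* if it is at distance less than $1$ from the label. Otherwise its score is $1$.

**Proof of (i).** If $j\ge m$, then $j$ examples determine the task. For $j=0$, predict zero. This gives $\mathcal R_j^*\le\rho_j+(n+1)^2/B$.

If $j<m$, a successful prediction determines the entry of $\mathbf g$ in the query cell. By (∗), this has probability at most $1/K$. Hence $\mathcal R_j^*\ge\rho_j-1/K-(n+1)^2/B$.

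**Proof of (ii).** Let $m\ge1$, and index all examples of the episode by $[n+1]$. Say that $i$ succeeds if the base learner trained on the other $n$ examples succeeds at $\mathbf x_i$.

Fix $E\subseteq[n+1]$ of size $q=n+2-m$, and condition on the $m-1$ labels outside $E$. Define

$$R_E(\mathbf w)=R(\mathbf w)+\sum_{i\notin E}\ell_0(f_{\mathbf w}(\mathbf x_i)-y_i),$$

$$F(\mathbf z)=\min_{\mathbf w}\ R_E(\mathbf w)+\sum_{i\in E}\ell_0(f_{\mathbf w}(\mathbf x_i)-z_i),\qquad\mathbf z\in\mathbb R^E .$$

The objective is jointly convex in $(\mathbf w,\mathbf z)$, so $F$ is finite and convex. Let $\mathbf w_0$ be the unique minimizer of $R_E$. Then $F(\mathbf z)\ge R_E(\mathbf w_0)$, with equality exactly when $z_i=f_{\mathbf w_0}(\mathbf x_i)$ for all $i\in E$. Thus $F$ has a unique minimizer.

For $i\in E$, consider the line through the true label vector $\mathbf y_E$ parallel to $\mathbf e_i$. Since $\ell_0\ge0$, the function $F$ on this line is at least the optimal value of the problem with example $i$ left out. Equality holds when $z_i$ is the leave-one-out prediction. If $i$ succeeds, that point lies in $Q_{\mathbf g_E}$, where $\mathbf g_E$ lists the entries of $\mathbf g$ in the cells of $E$.

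Therefore, if all indices in $E$ succeed, $\mathbf g_E$ is critical for $F$. The function $F$ is fixed by the conditioning, and $\mathbf g_E$ is uniform by (∗). By Lemma 3, this has probability at most $\eta_K$.

If fewer than $m$ indices fail, some set $E$ of size $n+2-m$ consists entirely of successes. By a union bound, at least $m$ indices fail with probability at least $1-2^{n+1}\eta_K$. The examples are exchangeable, so the probability that the query fails equals the expected fraction of failures. Hence

$$\mathcal R_n\ge\frac{\mathbb Em}{n+1}-2^{n+1}\eta_K-\frac{(n+1)^2}B .$$

**Proof of (iii).** Let $m\ge1$. The graph of an affine prediction rule is a hyperplane $\{\langle\mathbf c,\mathbf z\rangle=c_0\}$ in $\mathbb R^{n+1}$, determined by the inputs. Let $\mathbf g'$ list the entries of $\mathbf g$ in the cells of the episode. Success requires the hyperplane to meet $Q_{\mathbf g'}$, and so

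$$|4\langle\mathbf c,\mathbf g'\rangle-c_0|\le2(n+1)\|\mathbf c\|_\infty.$$

Take a coordinate with the largest $|c_i|$. Given the other coordinates, at most $n+2$ values of $g'_i$ satisfy this inequality. Hence $\mathcal R_n\ge\rho_0-(n+2)/K-(n+1)^2/B$.

Taking $K$ and $B$ large proves all three parts. ∎

**Proof of Corollary 1.** Take $m=n$, so that $q=2$. Fix a universal $K$ for which Lemma 3 with $q=2$ gives a fraction at most $1/4$. Given distinct cells, two specified indices both succeed with probability at most $1/4$. By exchangeability, the query fails with probability at least $3/8$.

Clipping to $[0,4K+4]$ does not turn a failure into a success. Divide all labels by $4K+4$, and note that Definition 1 is invariant under this rescaling. For large $B$, every convex base learner then has MSE at least $\frac14(4K+4)^{-2}$. The Bayes MSE is at most $(n+1)^2/B$. ∎

### A.5 Proof of Proposition 1

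Apply Lemma 1, and use the cell indicators as features. Choose a translate $\Gamma$ of $\epsilon\mathbb Z$ that the support labels avoid almost surely. All but countably many translates qualify.

For each set $D$ of $n$ distinct cells with labels, define $\mathbf w_D\in\mathbb R^B$ as follows. It equals the label on each cell of $D$, and equals $\bar{\mathcal A}(D)$ rounded to $\Gamma$ on the other cells. Let the regularizer be $0$ on these vectors and $+\infty$ elsewhere.

Suppose the support inputs lie in distinct cells and their labels avoid $\Gamma$. Then $\mathbf w_S$ has zero loss. If $\mathbf w_D$ also has zero loss, every cell of $S$ appears in $D$ with the same label, so $D=S$. The unique minimizer is thus within $\epsilon$ of $\bar{\mathcal A}(S)$ on unoccupied cells. ∎

### A.6 Proof of Theorem 4

Let $B$ be the smallest power of two that is at least $(n+1)^2/\epsilon$. Draw $h:\{0,1\}^p\to[B]$ with uniform, $(n+1)$-wise independent values. It can be obtained by truncating a random polynomial of degree at most $n$ over a sufficiently large binary field [24]. This gives the claims about the hash values. From now on, assume that they are distinct.

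**Regression.** Let $\gamma$ be the largest power of two that is at most $\min(\epsilon/2,2^{-2T-1})$. We construct a triangular network whose prediction in cell $b$ is

$$\boldsymbol\Psi(\mathbf x)\mathbf v(S_{<b})+\gamma.\tag{9}$$

Each residual $r_i$ is then a nonzero multiple of $\gamma$, with $|r_i|\le k+2$. Define the *record* of a cell to be $r_i(1,\mathbf x_i)$ if it holds example $i$, and $\mathbf 0$ otherwise. A unit in (5) can read any linear function of the earlier records.

The zero pattern of a record reveals whether the cell is occupied and, if so, its input. The label follows from $r_i$ and (9). Processing the cells in order, a Boolean circuit of polynomial size therefore computes $\mathbf v(S_{<b})$ from the binary digits of the earlier records.

A deep ReLU network of polynomial size does the same from the records themselves. It extracts digits one at a time using $\mathbb I\{z\ge l\}=[z-l+1]_+-[z-l]_+$, which holds for integers. It evaluates gates using $\mathrm{NAND}(z,z')=1-[z+z'-1]_+$.

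To make this network triangular, create one dummy example with label $0$ for each neuron. Give it a cell of its own, placed just before cell $b$ in the order of evaluation. Attach one unit with $\psi_j=-1$ at the dummy input and with the pre-activation of the neuron. By (5), the residual of the dummy example equals the value of the neuron, so later units can read it. Two units per coordinate of $\mathbf v$ and one constant unit then produce (9) in cell $b$.

Apply Lemma 2 with $\delta=\epsilon/4$ and $t$ a power of two, adding the dummy examples to every support set. Their loss is a fixed convex quadratic in $\mathbf w$. Adding it to $\frac12\|\mathbf w-\boldsymbol\theta\|^2$ and completing the square gives a regularizer of the stated form, with $\mathcal W$ the nonnegative orthant. The total prediction error is at most $2\delta+\gamma\le\epsilon$.

The numbers of cells and units, and $\log G$, are polynomial. Hence $\log(1/t)$ and the bit lengths of all coefficients can be taken polynomial.

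**Classification.** The polyhedron $\mathcal W$ has three groups of variables.

1. For each cell $b$ and class $c$, there are $s_{bc}\ge0$ and $\mathbf u_{bc}\in[0,s_{bc}]^p$, subject to $o_b:=\sum_cs_{bc}\le1$. An example $(\mathbf x_i,y_i)$ in cell $b$ is *stored* by setting $s_{by_i}=1$ and $\mathbf u_{by_i}=\mathbf x_i$.
2. A NAND circuit with $T'=\mathrm{poly}(T,B)$ gates reads these variables, collects the stored examples, and computes the digits of $\mathbf v(S)$. A gate $z$ with inputs $z',z''$ is constrained by
$$\max(1-z',1-z'')\le z\le\min(1,2-z'-z'').$$
Let $\mathbf v$ be the affine function of the output gates that assembles the digits. It is $4$-Lipschitz in the sup norm.
3. For each cell, there is $\mathbf v_b\in\mathbb R^k$ with $\|\mathbf v_b-\mathbf v\|_\infty\le o_b$ and $\|\mathbf v_b\|_\infty\le1-o_b$.

All $M$ variables lie in $[-1,1]$. Put $A=p+2k+1$. For $\mathbf x$ in cell $b$, the logit of class $c$ is

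$$f_c(\mathbf x)=As_{bc}-\|\mathbf u_{bc}-s_{bc}\mathbf x\|_1+(\boldsymbol\Psi(\mathbf x)\mathbf v_b)_c .$$

This is linear in the variables on $\mathcal W$, because there the norm equals $\sum_l\big(x_l(s_{bc}-u_{bcl})+(1-x_l)u_{bcl}\big)$.

Let $\mathbf w^*$ store exactly $S$ and give the gates their Boolean values. Let it have $\mathbf v_b=\mathbf 0$ in occupied cells and $\mathbf v_b=\mathbf v(S)$ in the others. It is feasible, and it predicts $\mathcal A(S)(\mathbf x)$ in unoccupied cells.

For $\mathbf w\in\mathcal W$ and example $i$ in cell $b$, define

$$\delta_i=1-s_{by_i}+\|\mathbf u_{by_i}-s_{by_i}\mathbf x_i\|_1,\qquad\Delta=\sum_i\delta_i+\sum_{b\text{ unoccupied}}o_b .$$

Every circuit input is within $\Delta$ of its value in $\mathbf w^*$. The two bounds on a gate are $2$-Lipschitz in the sup norm and coincide at Boolean inputs. Hence each gate at most doubles the error, and the constraints on $\mathbf v_b$ give

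$$\|\mathbf w-\mathbf w^*\|_\infty\le2^{T'+3}\Delta.\tag{10}$$

For $c\ne y_i$, we have $f_c(\mathbf x_i)\ge-k(1-s_{by_i})$, and therefore $f_{y_i}(\mathbf x_i)-f_c(\mathbf x_i)\le A-\delta_i$. The loss of example $i$ is thus at least $\log(1+(N-1)e^{\delta_i-A})$. By convexity in $\delta_i$, this exceeds its loss at $\mathbf w^*$ by at least $\kappa\delta_i$, where $\kappa=4^{-A}$.

Take the regularizer

$$\frac\kappa2\sum_bo_b+\frac\lambda2\|\mathbf w\|^2,\qquad\lambda=\frac{\kappa}{2^{T'+5}M}.$$

Up to a constant, it has the stated form with $\mathbf H=\lambda\mathbf I$. In the cell of example $i$, we have $o_b\ge1-\delta_i$. Hence, in moving from $\mathbf w^*$ to $\mathbf w$, the loss and the linear term together increase by at least $\kappa\Delta/2$. By (10), the quadratic term decreases by at most $\lambda M2^{T'+3}\Delta=\kappa\Delta/4$. So $\mathbf w^*$ is the unique minimizer. ∎
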